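# Minimax Learning Rates for Every Kernel under Bounded Noise, and the Choice of p in the p-loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study kernel regression when the noise density is even and concave on an interval. This class contains the uniform, semicircle and triangular laws, and all its members have infinite Fisher information. We express the minimax risk by one variational formula, valid for every kernel, marginal distribution, quadratic error and sample size. The formula is exact up to a constant when the density vanishes like a power at its end points. In general it is exact up to one logarithm, which cannot be removed for uniform noise. For linear regression it reduces to the Lewis weights of the design. We also bound the error of regularized regression with p-loss, with constants independent of p. For kernels of Sobolev type, the minimax rate is attained when the exponent grows like the reciprocal of the error.

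**Key–Words:** Regularized regression, p-loss, minimax learning rates, reproducing kernel Hilbert spaces, irregular noise, Lewis weights.

## 1 Introduction

Kernel regression with the least square loss has learning rates which are optimal in the worst case over the noise (see, e.g., [3, 17]). Sheng, Yu, Ye and Han [20] replaced the square by $|t|^p$ and concluded that $p$ affects the rate. Two questions remain. What is the best rate for a given kernel, marginal distribution and noise? Which $p$ reaches it? For a class of bounded noise laws, we answer the first question for all kernels and the second for the classical ones.

Fix a Borel probability measure $\rho_X$ on a compact metric space $X$, and a Mercer kernel $K$ with $K(x,x)\le B^2$, where $B\ge1$. Let $\mathcal H_K$ be its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, $L_K$ for the integral operator of $K$ on this space, and $\mu_1\ge\mu_2\ge\cdots$ for its eigenvalues. The sample $z=((x_i,y_i))_{i=1}^m$ consists of independent copies of

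$$y=f_\rho(x)+\varepsilon,\qquad x\sim\rho_X, \tag{1}$$

where $\varepsilon$ is symmetric and independent of $x$. All p-losses then have the same target $f_\rho$, so their rates can be compared. For an even convex loss $V$, regularized regression on the sample dependent space $\mathcal H_{K,\overline X}=\operatorname{span}\{K_{x_1},\dots,K_{x_m}\}$ is

$$f_{z,\lambda,V}=\arg\min_{f\in\mathcal H_{K,\overline X}}\Big(\frac1m\sum_{i=1}^mV(y_i-f(x_i))+\frac{\lambda\,EV''(\varepsilon)}2\|f\|_K^2\Big). \tag{2}$$

The factor $EV''(\varepsilon)$ only fixes the scale of $\lambda$.

For $V(t)=|t|^p$ with $p\ge2$ and a target in the range of $L_K$, the bound of [20] has order $m^{-1/(p(p+1))}$. It needs only a $p$-th moment, but it worsens as $p$ grows. Other bounds for fixed $p$ are given in [11, 21]. For Gaussian noise, [19] characterizes the minimax risk over an ellipsoid for an arbitrary design.

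When the Fisher information is infinite, faster rates are possible. They were obtained for a location parameter in [6, 13, 22], and the use of a growing $p$ for this purpose is due to Kao, Xu and Zhang [13]. Hölder classes with one-sided errors are treated in [10, 12], and linear regression with uniform noise in [23].

The closest work is that of Compton and Schramm [5] on linear regression with symmetric log-concave noise, which may be unknown. They prove an upper bound for a data-driven p-loss under well-conditioned sub-Gaussian designs. Their lower bound, for the Gaussian design, matches it up to powers of $\log m$. To our knowledge, no formula for a general design is known under irregular noise, even in finite dimension.

We consider the following noise laws.

**Condition (C).** The density $\psi$ of $\varepsilon$ is even, vanishes outside $[-1,1]$ and is concave on $(-1,1)$.

The distance $D=1-|\varepsilon|$ to the end points has density $k(t)=2\psi(1-t)$ on $(0,1]$. Put $k(t)=k(1)$ for $t>1$ and $k(t)=0$ for $t\le0$, and define

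$$J(v)=\int_0^\infty\frac{k(t)}{v+t^2}\,dt,\qquad v>0. \tag{3}$$

We say that the noise has *order* $\alpha\in[1,2]$ if $k(t)\asymp t^{\alpha-1}$ on $(0,1]$. The uniform, semicircle and triangular laws have orders $1$, $3/2$ and $2$. For $\alpha<2$ one has $J(v)\asymp v^{\alpha/2-1}$ on $(0,B^2]$.

Let $S$ be a bounded positive operator on $\mathcal H_K$, put $\|h\|_S^2=\langle h,Sh\rangle_K$, and define the minimax risk

$$\mathfrak M_m(S)=\inf_{\hat f}\ \sup_{\|f_\rho\|_K\le1}E\|\hat f-f_\rho\|_S^2 .$$

The estimator may depend on $K,\rho_X,S$ and $\psi$. The choice $S=\int K_x\otimes K_x\,d\rho_X$ gives the usual error $\|\cdot\|_\rho^2$. Other choices give the error under a different test distribution, or the error of a linear functional. Source sets $\{L_K^r\varphi:\|\varphi\|_\rho\le1\}$ with $r>1/2$ are covered too, being unit balls for other kernels.

For a positive trace class operator $Q$ on $\mathcal H_K$, put

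$$v_Q(x)=\langle K_x,QK_x\rangle_K,\qquad G(Q)=\int_XJ(v_Q(x))\,(Q^{1/2}K_x)\otimes(Q^{1/2}K_x)\,d\rho_X,$$

where the integrand is zero if $v_Q(x)=0$. For real $n>0$, call $Q$ *$n$-admissible* if $\operatorname{tr}Q\le1$ and $n\|G(Q)\|\le1$. Define

$$\mathfrak R_n(S)=\sup\{\operatorname{tr}(SQ):Q\text{ is }n\text{-admissible}\}. \tag{4}$$

One may think of $Q$ as the covariance of the part of $f_\rho$ which remains unknown. An observation at $x$ then carries information $J(v_Q(x))$, which grows as the uncertainty at $x$ shrinks. Finally, let

$$\varkappa_l=\sup_{0<t\le1}\frac{k(2^{-l}t)}{k(t)},\qquad \Xi_m=\sum_{0\le l\le\log_2m}\varkappa_l^2 .$$

Always $1\le\Xi_m\le1+\log_2m$, and $\Xi_m$ is bounded for noise of order $\alpha>1$. Our main result is the following.

**Theorem 1** *Assume (C). There are constants $c,C>0$, depending only on $B$, such that for all $K,\rho_X,S$ and $m\ge1$,*

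$$\frac c{\Xi_m}\,\mathfrak R_m(S)\le\mathfrak M_m(S)\le C\,\mathfrak R_m(S). \tag{5}$$

In finite dimension the formula becomes explicit. Let $X\subset\mathbb R^d$ and $K(x,x')=x^\top x'$, and suppose that the support of $\rho_X$ spans $\mathbb R^d$. By Lewis' theorem [15] (see also [4]), there is a positive definite matrix $Q_*$ with

$$Q_*^{-1}=\int_X(x^\top Q_*x)^{\alpha/2-1}xx^\top d\rho_X .$$

The function $w_*(x)=(x^\top Q_*x)^{\alpha/2}$ is the *Lewis weight*. Its integral is $d$.

**Theorem 2** *In this setting, assume (C) with noise of order $\alpha\in(1,2)$, and let $m^{2/\alpha}\ge\operatorname{tr}Q_*$. Then, for every $S$,*

$$\mathfrak M_m(S)\asymp m^{-2/\alpha}\operatorname{tr}(SQ_*),$$

*with constants depending only on $B$ and the noise. In particular, the minimax risk in $L^2(\rho_X)$ has order $\int_X(w_*/m)^{2/\alpha}d\rho_X$.*

For example, if $x$ is uniform on the unit sphere, one coefficient has risk of order $(d/m)^{2/\alpha}$. If the other coefficients were known, the order would be $d\,m^{-2/\alpha}$. Thus orthogonal nuisance directions, which are harmless under Gaussian noise, cost a power of $d$.

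For uniform noise, the upper bound in (5) is attained by the location model, where both sides have order $m^{-2}$. The lower bound is attained as well.

**Theorem 3** *Let the noise be uniform and $m=2n^2$, with $n$ a large integer. There are $K,\rho_X$ and $S$, with $B^2=2$, for which $0<\mathfrak M_m(S)\le C\,\mathfrak R_m(S)/\log m$. Here $C$ is absolute.*

We turn to scheme (2). Put

$$\|h\|_\lambda^2=\|h\|_\rho^2+\lambda\|h\|_K^2,\qquad \ell_\lambda(x)=\sup\{h(x)^2:\|h\|_\lambda\le1\},$$

and consider the source condition

$$f_\rho=L_K^r\varphi,\qquad\|\varphi\|_\rho\le1,\qquad \tfrac12\le r\le1. \tag{6}$$

**Theorem 4** *Let $|\varepsilon|$ have a bounded nonincreasing density. Let $V\in C^2(\mathbb R)$ be even, with $V(0)=0$ and $V''$ nonnegative and nondecreasing on $[0,\infty)$. Suppose that $0<EV''(\varepsilon)<\infty$ and that*

$$\sigma_V^2=\frac{EV'(\varepsilon)^2}{(EV''(\varepsilon))^2},\qquad \kappa_V=\frac{EV''(\varepsilon)^2}{(EV''(\varepsilon))^2}$$

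*are finite. Assume (6), and let $N\ge\max\{1,\int\ell_\lambda\,d\rho_X\}$, $M\ge\sup_x\ell_\lambda(x)$ and $0<\delta<1$. There is an absolute constant $C$ such that, if $m\ge CM(\kappa_V+\log^2(2N/\delta))$, then with confidence $1-\delta$,*

$$\|f_{z,\lambda,V}-f_\rho\|_\rho^2\le C\Big(\lambda^{2r}+\frac{\sigma_V^2N}{m\delta}\Big). \tag{7}$$

This covers every p-loss with $p\ge2$. Unlike the analysis by self-concordance [16], it does not require the error to lie in a region where the loss is nearly quadratic. That is what allows $p$ to grow like a power of $m$.

**Theorem 5** *Assume (C) and (6). Suppose that, for some $A\ge1$ and $0<\gamma<1$,*

$$\mu_j\ge A^{-1}j^{-1/\gamma}\quad(j\ge1),\qquad \sup_x\ell_\lambda(x)\le A\lambda^{-\gamma}\quad(0<\lambda\le1).$$

*Let $v_m$ solve $m\,vJ(v)=v^{-\gamma/(2r)}$. There are $c,C>0$ such that, for each $0<\delta<1$ and all large $m$:*

*(i) Every estimator has, for some $f_\rho$ satisfying (6), squared error at least $cv_m$ in $L^2(\rho_X)$ with probability at least $c$.*

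*(ii) Take $\lambda=v_m^{1/(2r)}$, $p=2\lceil cv_m^{-1/2}\rceil$ and $V(t)=\sum_{j=1}^{p/2}t^{2j}/j$. Then $\|f_{z,\lambda,V}-f_\rho\|_\rho^2\le Cv_m/\delta$ with confidence $1-\delta$.*

*(iii) If the noise has order $\alpha\in[1,2)$, then (ii) also holds for $V(t)=|t|^p$, and $v_m\asymp m^{-2r/(\alpha r+\gamma)}$.*

For the unit ball of the Sobolev space $H^s$, $s>d/2$, on the $d$-torus, with uniform design and uniform noise, the right exponent is $p\asymp m^{s/(s+d)}$. It gives squared error $m^{-2s/(s+d)}$, against the classical $m^{-2s/(2s+d)}$. We do not claim that (2) attains (4) for every kernel; the upper bound in Theorem 1 uses a different estimator.

Several ideas are borrowed. The function $J$ plays the role of the smoothed Fisher information of [9], and self-consistent equations of a related kind describe Gaussian designs in [1]. Lemma 6 extends unbiased rounding of a uniformly dithered signal. Lemma 8 uses Kaczmarz's successive projections, and Lemma 9 uses Gaussian perturbations as in [18]. The theorems are proved in Section 3.

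## 2 Some lemmas

Under (C), $k$ is nondecreasing and concave on $(0,\infty)$. Hence $k(t)/t$ is nonincreasing, $1\le k(1)\le2$, and $k(t)\ge t$ on $(0,1]$. From (3) we get, for $0<\theta\le1$,

$$J(v)\le J(\theta^2v)\le\frac{J(v)}\theta,\qquad \frac\pi4\sqrt v\,k(\sqrt v)\le vJ(v)\le\pi\sqrt v,\qquad J(v)\ge\frac12\log\Big(1+\frac1v\Big). \tag{8}$$

Also, $vJ(v)$ is increasing and concave, and $E(v+D^2)^{-1}\le J(v)$. For $v\le1$ we have $J(v)\le5E(v+D^2)^{-1}$. If $Q$ is $n$-admissible, then $\theta^2Q$ is $(n/\theta)$-admissible by (8). Therefore

$$\mathfrak R_{n/\theta}(S)\ge\theta^2\,\mathfrak R_n(S). \tag{9}$$

The first lemma turns one observation into an exactly unbiased estimate whose variance is small near a chosen point.

**Lemma 6** *Assume (C). For $0<v\le B^2$ there is a measurable function $b_v$ such that, for $|s|\le2B$,*

$$Eb_v(s+\varepsilon)=s,\qquad Eb_v(s+\varepsilon)^2\le\frac C{J(v)}\Big(1+\frac{s^2}v\Big), \tag{10}$$

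*where $C$ depends only on $B$.*

**Proof.** By concavity, $k(t)=k(0+)+\int_{(0,1]}\min(t,u)\,\nu(du)$ for $t>0$, with a positive measure $\nu$. Denoting Laplace transforms by hats, we have

$$\Phi(\zeta):=\zeta^2\hat k(\zeta)=k(0+)\zeta+\int_{(0,1]}(1-e^{-\zeta u})\,\nu(du).$$

This entire function is the Laplace exponent of a subordinator. So $1/\Phi$ is the Laplace transform of its potential measure $U$, a positive measure on $[0,\infty)$ [2, Chapter III]. It follows that $U*k(s)=s_+$. For $t>0$ and real $s$, monotonicity of $k$ gives

$$k(t)\,U[s,s+t]\le U*k(s+2t)-U*k(s)\le2t. \tag{11}$$

Put $J_0=\int_0^{1/2}k(u)(v+u^2)^{-1}du$. Since $J_0\ge c$ and $0\le J(v)-J_0\le4$, we have $J_0\asymp J(v)$. Define

$$g(y)=\frac1{J_0}\int_0^{1/2}\frac{k(u)}{v+u^2}\,\frac{U[y-u,y+u]}{2u}\,du .$$

This is the convolution of $U$ with an even probability density on $[-\frac12,\frac12]$. Hence $g(y)=0$ for $y<-\frac12$, and

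$$g*k(s)-g*k(-s)=s. \tag{12}$$

With $y_-=\max(-y,0)$, (11) yields

$$0\le g(y)\le\frac2{J_0}\int_{y_-}^\infty\frac{du}{v+u^2}\le\frac C{J(v)\sqrt{v+y_-^2}} .$$

The density of $1-\varepsilon$ is $\tilde k/2$, where $\tilde k(t)=k(t)+k(2-t)-k(1)\le k(t)$. Splitting the integral at $t=2|s|$, we obtain

$$Eg(s+\varepsilon-1)^2\le\frac C{J(v)^2}\int_0^\infty\frac{k(t)\,dt}{v+(t-s)_+^2}\le\frac C{J(v)^2}\Big(J(v)+\frac{|s|k(2|s|)}v\Big). \tag{13}$$

By (8), applied at $v+s^2$, we have $|s|k(2|s|)\le3(v+s^2)J(v)$. So (13) has the size required in (10).

It remains to correct for the difference between $k$ and $\tilde k$. The formula for $\tilde k$ gives

$$\zeta^2\hat{\tilde k}(\zeta)=\Phi(\zeta)(1+\Theta(\zeta)),\qquad\Theta(\zeta)=e^{-2\zeta}\Phi(-\zeta)/\Phi(\zeta).$$

Let $a=\operatorname{Re}\zeta\ge1$. Then $|\Phi(\zeta)|\ge\operatorname{Re}\Phi(\zeta)\ge\Phi(a)>0$, and

$$|\Phi(-\zeta)-\Phi(\bar\zeta)|\le2ak(0+)+\int(e^{au}-e^{-au})\,\nu(du)\le(1+e^a)\Phi(a).$$

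Thus $|\Theta(\zeta)|\le e^{-2a}(2+e^a)\le2e^{-a}<3/4$. The function $e^\zeta\Theta/(1+\Theta)$ is therefore analytic and bounded by $8$ on $\operatorname{Re}\zeta\ge1$. By the Paley–Wiener and Plancherel theorems, $\hat g/(1+\Theta)$ is the transform of a real function $\tilde g$ such that $\tilde g=g$ on $(-\infty,\frac12)$ and

$$\int(\tilde g-g)^2e^{-2y}dy\le C\int g^2e^{-2y}dy\le\frac C{vJ(v)^2}.$$

So $E[(\tilde g-g)(s+\varepsilon-1)^2]$ vanishes for $s\le\frac12$, and is at most $Cs^2/(vJ(v))$ for $\frac12<s\le2B$.

The continuous functions $\tilde g*\tilde k$ and $g*k$ have the same transform. Hence $2E\tilde g(s+\varepsilon-1)=g*k(s)$. By (12) and the symmetry of $\varepsilon$, the function $b_v(y)=2\tilde g(y-1)-2\tilde g(-y-1)$ satisfies (10). □

We use one function on each dyadic range of $v$. This changes only $C$ and makes $b_v(y)$ jointly measurable.

The next lemma replaces the infinite Fisher information by the random weights $D_i^{-2}$.

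**Lemma 7** *Assume (C). In (1), let $f_\rho(x)=\langle a(x),\vartheta\rangle$, where $a:X\to\mathbb R^d$ and the coordinates of $\vartheta$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Put*

$$H=I+\sum_{i=1}^mD_i^{-2}a(x_i)a(x_i)^\top .$$

*Then every statistic $T$ and every $u\in\mathbb R^d$ satisfy $E(T-\langle u,\vartheta\rangle)^2\ge c\,E\langle u,H^{-1}u\rangle$, with an absolute $c>0$.*

**Proof.** For $j=0,1,\dots$, let $\chi_j(\varepsilon)=\cos\big(\frac\pi2\log_2(2^jD)\big)$ if $\frac12\le2^jD\le2$, and $\chi_j(\varepsilon)=0$ otherwise. Then $\sum_j\chi_j^2=1$ almost surely. Given $\varepsilon_i$, draw a label $j_i$ with probabilities $\chi_j(\varepsilon_i)^2$. The labels are independent of $\vartheta$.

Given the label $j$, the noise has density $\chi_j^2\psi/E\chi_j^2$, whose square root is Lipschitz. On its support, $|\chi_j'|\le C2^j$ and $|\psi'/\psi|\le1/D\le2^{j+1}$. Moreover, $k$ varies there by a factor of at most $4$, so this support has probability at most $CE\chi_j^2$. The conditional density thus has Fisher information $I_j\le C4^j$.

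Condition on all $x_i$ and $j_i$, and let $\Psi$ be the gradient in $\vartheta$ of the logarithm of the joint density of $(\vartheta,y_1,\dots,y_m)$. Its covariance is

$$\mathcal I=\pi^2I+\sum_iI_{j_i}a(x_i)a(x_i)^\top .$$

We may assume that $T$ is bounded. Integration by parts gives $E[(T-\langle u,\vartheta\rangle)\Psi]=u$. By Cauchy–Schwarz, the conditional risk is at least $\langle u,\mathcal I^{-1}u\rangle$; this is the van Trees inequality [8]. Since $4^{j_i}\le4D_i^{-2}$, we have $\mathcal I\preceq CH$. Taking expectations finishes the proof. □

The weights $D_i^{-2}$ have infinite mean, so Jensen's inequality gives no information on $EH^{-1}$. We use the following bound instead.

**Lemma 8** *Let $(w_i,e_i)$ be a Poisson process of finite intensity, with $0<w_i<4^L$ and unit vectors $e_i\in\mathbb R^d$. Let $1\ge\varkappa_0\ge\varkappa_1\ge\cdots\ge0$, and suppose that*

$$E\sum_{w_i<1}w_ie_ie_i^\top\preceq\eta I,\qquad \Lambda_l:=E\sum_{4^l\le w_i<4^{l+1}}e_ie_i^\top\preceq\eta2^{-l}\varkappa_lI\quad(0\le l<L).$$

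*Then $H=I+\sum_iw_ie_ie_i^\top$ satisfies $EH^{-1}\succeq\big(1-5\eta-64\eta^2\sum_{l<L}\varkappa_l^2\big)I$.*

**Proof.** Put $\eta_l=\eta2^{-l}\varkappa_l$. Give each point with $4^l\le w_i<4^{l+1}$ an independent time, uniform on $[l,l+1)$. Fix a unit vector $u$, and apply to it the projections $I-e_ie_i^\top$ of these points in order of time. Let $u_t$ be the vector reached just before time $t$, and $u_\infty$ the final vector. Let $P_t$ be the ordered product of the projections after time $t$. It is independent of $u_t$.

Over a subinterval of $[l,l+1)$ of length $s$, the product of the projections has mean $e^{-s\Lambda_l}$. By independence, for $t\ge l$ we get $\|I-EP_t\|\le\sum_{l'\ge l}\eta_{l'}\le2\eta_l$. Since $P_t$ is a contraction, every fixed vector $b$ satisfies

$$E|(I-P_t)b|^2\le2\langle b,(I-EP_t)b\rangle\le4\eta_l|b|^2. \tag{14}$$

Likewise, $E\langle u,u_\infty\rangle\ge1-2\eta$.

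Mecke's formula [14, Theorem 4.1] says that the expectation of a sum over the points equals the integral, against the intensity, of the expected summand with the point inserted. If a point with direction $e$ is inserted at time $t\in[l,l+1)$, then

$$\langle e,u_\infty\rangle=\langle e,P_t(I-ee^\top)u_t\rangle=\langle e,(P_t-I)u_t\rangle-\langle e,(P_t-I)e\rangle\langle e,u_t\rangle .$$

By (14) and $\Lambda_l\preceq\eta_lI$, the expected square of each of the two terms has integral at most $4\eta_l^2$. Hence

$$E\sum_{4^l\le w_i<4^{l+1}}w_i\langle e_i,u_\infty\rangle^2\le4^{l+1}\cdot16\eta_l^2=64\eta^2\varkappa_l^2 .$$

The points with $w_i<1$ are independent of $u_\infty$, so they contribute at most $\eta$. The claim follows from $|u_\infty|\le1$ and $\langle u,H^{-1}u\rangle\ge2\langle u,u_\infty\rangle-\langle u_\infty,Hu_\infty\rangle$. □

The last lemma concerns scheme (2), under the noise assumption of Theorem 4. Put $F(t)=\operatorname{Prob}(|\varepsilon|>t)$. For $\tau\ge0$ with $F(\tau)>0$, put $\Delta(\tau)=F(\tau)/|F'(\tau+)|$. Since $F$ is convex on $[0,\infty)$,

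$$F(\tau+t)\ge\min\Big\{1,F(\tau)\Big(1-\frac t{\Delta(\tau)}\Big)\Big\}\quad(t\in\mathbb R),\qquad E(|\varepsilon|-\tau)_+^2\ge\frac{F(\tau)\Delta(\tau)^2}3. \tag{15}$$

Let $V_\tau(t)=\frac12(|t|-\tau)_+^2$. For a differentiable convex loss $V$, define

$$\mathcal D_V(h)=\frac1m\sum_{i=1}^m\big[V(\varepsilon_i-h(x_i))-V(\varepsilon_i)+V'(\varepsilon_i)h(x_i)\big]\ge0 .$$

**Lemma 9** *Let $N,M$ be as in Theorem 4, and let $n=m/M$, $q=F(\tau)$ and $R>0$. There is an absolute constant $C_0$ with the following property. If*

$$n\ge C_0\log^2(2N),\qquad nq\ge C_0,\qquad\Delta(\tau)\le nqR\sqrt{M/N},$$

*then, with confidence $1-1/N$, all $h$ with $\|h\|_\lambda\le R$ satisfy*

$$\|h\|_\rho^2\le\frac{C_0}q\mathcal D_{V_\tau}(h)+\frac{R^2}2 .$$

**Proof.** Put $t_j=2^{j-7}R\sqrt{M/N}$ for integers $j\le j_*$, where $j_*$ is the largest integer with $t_{j_*}\le R\sqrt M$. Then $7\le j_*\le C\log(2N)$ and $4^{j_*}\ge N$. Since $|h|\le R\sqrt M$,

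$$\|h\|_\rho^2\le4\sum_{j\le j_*}t_j^2\,\rho_X(|h|>t_j). \tag{16}$$

Let $a_j=2^j$ for $j\le0$ and $a_j=32j$ for $j\ge1$. Put

$$\beta_j^2=\frac{t_j^2}{Ma_j},\qquad s_j=\frac{R^2}{2\beta_j^2},\qquad \mathcal A_j=\{|\varepsilon|>\tau-t_j/4\},\qquad q_j=\operatorname{Prob}(\mathcal A_j)\ge q .$$

We write $E_m$ for the sample mean.

*One scale.* Take a basis $(e_i)$ of $\mathcal H_K$ which is orthonormal for $\|\cdot\|_\lambda$. Let $\Gamma_0$ be the law of the coefficients of $\xi=\beta_j\sum_i\omega_ie_i$, with independent standard normal $\omega_i$. Let $\Gamma_h$ be its shift by $h$. Under $\Gamma_h$, the value $\xi(x)$ is normal with mean $h(x)$ and variance $\beta_j^2\ell_\lambda(x)$. The relative entropy of $\Gamma_h$ with respect to $\Gamma_0$ is $\|h\|_\lambda^2/(2\beta_j^2)\le s_j$.

Let $Y_\xi$ be the indicator of $\mathcal A_j\cap\{-\operatorname{sgn}(\varepsilon)\xi(x)>t_j\}$. For fixed $\xi$, the variable $\exp(\frac m2EY_\xi-mE_mY_\xi)$ has mean at most $1$. Integrate against $\Gamma_0$ and apply Markov's inequality, followed by the variational formula for relative entropy. With confidence $1-e^{-s_j}$, all our $h$ then satisfy

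$$\frac12\int EY_\xi\,d\Gamma_h\le\int E_mY_\xi\,d\Gamma_h+\frac{2s_j}m .$$

By symmetry, the left side is at least $\frac18q_j\rho_X(|h|>t_j)$. The Gaussian tail bound gives $\int Y_\xi\,d\Gamma_h\le Y_j+Z_j$, where

$$Y_j=\mathbf 1_{\mathcal A_j}\mathbf 1\{-\operatorname{sgn}(\varepsilon)h(x)>t_j/2\},\qquad Z_j=\mathbf 1_{\mathcal A_j}e^{-Ma_j/(8\ell_\lambda(x))}.$$

By Chernoff's bound, $E_mZ_j\le2EZ_j+s_j/m$ with confidence $1-e^{-s_j}$.

*Summing the scales.* We have $s_j\ge\frac12a_j4^{j_*-j}\ge9j_*-j$. So all these events hold with confidence $1-4e^{-8j_*}\ge1-1/N$. On their intersection, (16) gives

$$\|h\|_\rho^2\le\frac{32}qE_m\sum_jt_j^2Y_j+64\sum_jt_j^2\int_Xe^{-Ma_j/(8\ell_\lambda)}d\rho_X+48R^2\sum_j\frac{a_j}{nq_j}. \tag{17}$$

If $Y_j=1$, the segment from $\varepsilon$ to $\varepsilon-h(x)$ ends with an interval of length $t_j/4$ on which $V_\tau''=1$. The corresponding summand of $\mathcal D_{V_\tau}(h)$ is then at least $t_j^2/32$. Taking the largest such $j$ bounds the first term of (17) by $C\mathcal D_{V_\tau}(h)/q$.

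For $0<u\le1$, the quantity $e^{-a_j/(8u)}$ is at most $8\cdot2^{-j}u$ if $j\le0$, and at most $e^{-3j}u$ if $j\ge1$. With $u=\ell_\lambda/M$, the second term is at most $64\cdot2^{-14}\cdot17R^2\le R^2/4$.

Finally, (15) gives $nq_j\ge\min\{n,nq+2^{j-9}\}$. The third term is therefore at most

$$CR^2\Big(\frac{\log^2(2N)}n+\frac{\log^2(nq)}{nq}\Big),$$

which is at most $R^2/4$ when $C_0$ is large. □

## 3 Proof of the Results

**Proof of the upper bound in (5).** We first bound the Bayes risk for an arbitrary finitely supported prior on the unit ball. Let $\mathcal V$ be the span of its support, and let $\bar K_x$ be the projection of $K_x$ onto $\mathcal V$. On $\mathcal V$, define the deterministic operators

$$Q_0=E(f_\rho\otimes f_\rho),\qquad A_t=\int_XJ(v_t(x))\,\bar K_x\otimes\bar K_x\,d\rho_X,\qquad Q_{t+1}^{-1}=Q_t^{-1}+\eta A_t .$$

Here $v_t=v_{Q_t}$, points with $\bar K_x=0$ are ignored, and $\eta>0$ is fixed below. We have $\operatorname{tr}Q_t\le1$ and $v_t\le B^2$. By (8), the operator $G_t=G(Q_t)=Q_t^{1/2}A_tQ_t^{1/2}$ has norm at most $\pi B$.

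Start from $f_0=0$. Given $f_t$ and the next observation $(x,y)$, let $\bar y$ be the point of $[-B,B]$ nearest to $f_t(x)$, and put

$$\zeta=\bar y-f_t(x)+b_{v_t(x)}(y-\bar y),\qquad f_{t+1}=f_t+\eta J(v_t(x))\,\zeta\,Q_t\bar K_x .$$

We claim that $h_t=f_\rho-f_t$ satisfies

$$E(h_t\otimes h_t)\preceq Q_t. \tag{18}$$

This holds for $t=0$. Suppose that it holds for $t$. Since $|f_\rho(x)-\bar y|\le\min\{2B,|h_t(x)|\}$, Lemma 6 applies. Given $f_\rho$, $f_t$ and $x$, the variable $\zeta$ has mean $h_t(x)$ and variance at most $C(1+h_t(x)^2/v_t(x))/J(v_t(x))$.

The point $x$ is independent of $h_t$. So (18) and the bound $vJ(v)\le\pi B$ give $E(\zeta^2\mid x)\le C_1/J(v_t(x))$. Consequently,

$$\begin{aligned}E(h_{t+1}\otimes h_{t+1})&\preceq(I-\eta Q_tA_t)Q_t(I-\eta A_tQ_t)+C_1\eta^2Q_tA_tQ_t\\&=Q_t^{1/2}\big[(I-\eta G_t)^2+C_1\eta^2G_t\big]Q_t^{1/2}.\end{aligned}$$

Take $\eta=1/(\pi B+C_1)$. The bracket is then at most $I-\eta G_t\preceq(I+\eta G_t)^{-1}$, which proves (18) for $t+1$.

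Next we show that $c_tA_t\preceq Q_t^{-1}$, where $c_0=\eta$ and $c_{t+1}=\sqrt{c_t(c_t+\eta)}$. This is clear for $t=0$. If it holds for $t$, then $Q_{t+1}^{-1}\preceq(1+\eta/c_t)Q_t^{-1}$. Hence $v_{t+1}\ge v_t/(1+\eta/c_t)$, and (8) gives $A_{t+1}\preceq\sqrt{1+\eta/c_t}\,A_t$. Therefore

$$Q_{t+1}^{-1}\succeq(c_t+\eta)A_t\succeq c_{t+1}A_{t+1}.$$

Since $c_{t+1}\ge c_t+\eta/3$, the operator $Q_m$ is $(\eta m/3)$-admissible. By (18) and (9),

$$E\|f_m-f_\rho\|_S^2\le\operatorname{tr}(SQ_m)\le(3/\eta)^2\,\mathfrak R_m(S). \tag{19}$$

The posterior mean does at least as well, and it lies in the unit ball.

It remains to pass to the minimax risk. All laws of the sample have bounded densities with respect to the finite measure $(\rho_X\times dy)^m$ on $(X\times[-B-1,B+1])^m$. The estimators with values in the unit ball form a weakly compact convex subset of the corresponding $\mathcal H_K$-valued $L^2$ space. The Bayes risk is convex and weakly lower semicontinuous in the estimator, and affine in the prior. Under these conditions, Fan's minimax theorem [7] allows the minimum over estimators and the supremum over finitely supported priors to be exchanged. So (19) gives the upper bound. □

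**Proof of the lower bound in (5).** The map $a\mapsto J(\|a\|^2)\,a\otimes a$ is bounded and continuous on $\{\|a\|\le B\}$. By dominated convergence, sufficiently long spectral truncations of an $m$-admissible operator are $(m/2)$-admissible. Hence there is an $(m/2)$-admissible $Q'$ of finite rank $d$ with $\operatorname{tr}(SQ')\ge\mathfrak R_m(S)/2$.

Put $Q=\theta^2Q'$, where $\theta=c_1/(B\sqrt{\Xi_m})$ and $c_1$ is a small absolute constant. Then $v_Q\le1$ and $mG(Q)\preceq2\theta I$. Identify the range of $Q$ with $\mathbb R^d$ by an eigenbasis, and take $f_\rho=Q^{1/2}\vartheta$ with $\vartheta$ as in Lemma 7. Then $\|f_\rho\|_K^2\le\operatorname{tr}Q\le1$ and $a(x)=Q^{1/2}K_x$. We shall prove

$$EH^{-1}\succeq I/2. \tag{20}$$

First replace $m$ by an independent Poisson number of observations, with mean $8m$. Discard the points with $a(x)=0$. For the others, write $v=v_Q(x)$, $w=v/D^2$ and $e=a(x)/\sqrt v$. By (8),

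$$\operatorname{Prob}(w\ge4^l\mid x)\le2^{-l}\sqrt v\,k(2^{-l}\sqrt v)\le2\cdot2^{-l}\varkappa_l\,vJ(v).$$

Also $E(w\mathbf 1_{w<1}\mid x)\le2vJ(v)$. So the intensity bounds of Lemma 8 hold with $\eta=32\theta$.

Let $L=\lfloor\log_2m\rfloor+9$, so that $\sum_{l<L}\varkappa_l^2\le9\Xi_m$. The expected number of points with $w\ge4^L$ is at most $16m2^{-L}\le1/16$, and these points are independent of the rest. For small $c_1$, Lemma 8 gives $EH^{-1}\succeq\frac{15}{16}\cdot\frac45I=\frac34I$ for the Poisson sample.

Adding observations decreases $H^{-1}$, and $H^{-1}\preceq I$. By Chebyshev's inequality, the Poisson number is below $m$ with probability at most $1/4$. This proves (20).

For $g\in\mathcal H_K$, Lemma 7 and (20) give $E\langle g,\hat f-f_\rho\rangle_K^2\ge c\langle g,Qg\rangle_K$. Sum this over the images under $S^{1/2}$ of an orthonormal basis. We obtain $\mathfrak M_m(S)\ge c\operatorname{tr}(SQ)\ge c\theta^2\mathfrak R_m(S)/2$. □

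**Proof of Theorem 2.** Put $Q=m^{-2/\alpha}Q_*$. Then $\operatorname{tr}Q\le1$ and

$$m\int_Xv_Q(x)^{\alpha/2-1}xx^\top d\rho_X=Q^{-1}.$$

Since $J(v)\asymp v^{\alpha/2-1}$, the matrix $Q$ is $cm$-admissible. By (9), $\mathfrak R_m(S)\ge c\operatorname{tr}(SQ)$.

Conversely, let $Q'\ne0$ be $m$-admissible, and let $b$ be the least number with $Q'\preceq bQ$. Then $v_{Q'}\le bv_Q$, so

$$1\ge m\|G(Q')\|\ge cb^{\alpha/2-1}\|Q'^{1/2}Q^{-1}Q'^{1/2}\|=cb^{\alpha/2}.$$

Hence $b\le C$ and $\mathfrak R_m(S)\le C\operatorname{tr}(SQ)$. As $\Xi_m$ is bounded, Theorem 1 completes the proof. □

**Proof of Theorem 3.** Let $\rho_X$ be uniform on $\{1,\dots,n\}\times\{+,-\}$. Let $\mathcal H_K$ consist of the functions

$$f(j,\pm)=\vartheta_j\pm\vartheta_0/n,\qquad\|f\|_K^2=\sum_{j=0}^n\vartheta_j^2,$$

and let $\|f\|_S^2=\vartheta_0^2$. For $Q=\operatorname{diag}(n^{-1},n^{-2},\dots,n^{-2})$ we have $v_Q\ge n^{-2}$ and $G(Q)\preceq2n^{-2}I$. So $Q$ is $(m/4)$-admissible, and (9) gives $\mathfrak R_m(S)\ge1/(16n)$.

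Except with probability $O(ne^{-cn})$, each point of $X$ is sampled between $n/2$ and $2n$ times. At each point, let $r=1-\frac12(\max y_i-\min y_i)$. For $n'$ observations, $r$ has the Beta$(2,n'-1)$ law. Given $r$, the error of the midrange is uniform on $[-r,r]$.

Call $j$ good if both $r_{j,+}$ and $r_{j,-}$ lie in $[1/n,2/n]$. Given the counts, these events are independent and have probability at least $c$. Hence there are at least $c'n$ good indices, except with probability $O(ne^{-cn})$. On the exceptional event we estimate $\vartheta_0$ by $0$.

Condition on the counts and on all the $r$'s. For good $j$, divide the difference of the two midranges by $r_{j,+}+r_{j,-}$. This gives

$$Y_j=\beta_j\vartheta_0+\varepsilon_j',$$

where $\beta_j\in[\frac12,1]$ is known. The $\varepsilon_j'$ are independent and have known trapezoidal densities satisfying (C).

Average $Y_j/\beta_j$ over half of the good indices and clip the result to $[-1,1]$. This gives $\tilde\vartheta$ with mean square error at most $C/n$. Over the other half, average

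$$\tilde\vartheta+\beta_j^{-1}b_{1/n}(Y_j-\beta_j\tilde\vartheta),$$

where $b_{1/n}$ is taken from Lemma 6 for the density of $\varepsilon_j'$. By (10) and the last inequality of (8), the mean square error is at most $C/(n\log n)$. Positivity of $\mathfrak M_m(S)$ follows from (5). □

**Proof of Theorem 4.** Put $\bar w=EV''(\varepsilon)$ and $n=m/M$. Let $\nu$ be the measure with $\nu[0,t]=V''(t)$. Then $V=\int V_\tau\,\nu(d\tau)$, and $\tilde\nu(d\tau)=F(\tau)\nu(d\tau)/\bar w$ is a probability measure.

Fix a large absolute constant $C_2\ge C_0$, and put $q_0=C_2/n$. Call $\tau$ good if

$$F(\tau)>q_0\quad\text{and}\quad\Delta(\tau)\le\sigma_V\sqrt n\,F(\tau).$$

We show that the good thresholds have $\tilde\nu$-measure at least $1/2$. Choose $\tau_0$ with $F(\tau_0)=q_0$. By Cauchy–Schwarz and the assumption on $m$,

$$\tilde\nu\{F\le q_0\}\le E\big[V''(\varepsilon)\mathbf 1_{|\varepsilon|\ge\tau_0}\big]/\bar w\le\sqrt{\kappa_Vq_0}\le1/4 .$$

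For $q=2^jq_0$ with $j\ge0$, let $\mathcal B_q$ be the set of thresholds which are not good and satisfy $q<F(\tau)\le2q$. Since $|V'(\varepsilon)|=\int(|\varepsilon|-\tau)_+\,\nu(d\tau)$, (15) gives

$$\sigma_V^2\bar w^2\ge\iint_{\mathcal B_q\times\mathcal B_q}E\big(|\varepsilon|-\max(\tau,\tau')\big)_+^2\,\nu(d\tau)\nu(d\tau')\ge\tfrac13\nu(\mathcal B_q)^2\sigma_V^2nq^3 .$$

Thus $\tilde\nu(\mathcal B_q)\le2\sqrt{3/(nq)}$. The sum over $j$ is at most $12/\sqrt{C_2}\le1/4$, as required.

Let $N'=8N/\delta$ and $R=C_3\big(\lambda^r+\sigma_V\sqrt{N'/m}\big)$, where $C_3\ge1$. Lemma 9 applies with $N'$ at every good threshold. By Fubini's theorem and Markov's inequality, with confidence $1-\delta/2$ its conclusion holds on a set of thresholds of $\tilde\nu$-measure at least $1/4$. Integrating over this set, we find an absolute $c>0$ such that

$$\frac{\mathcal D_V(h)}{\bar w}+\frac\lambda2\|h\|_K^2\ge cR^2\qquad\text{whenever }\|h\|_\lambda=R. \tag{21}$$

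By the representer theorem, (2) also minimizes its objective over $\mathcal H_K$. The increase of this objective from $f_\rho$ to $f_\rho+h$, divided by $\bar w$, is

$$\frac{\mathcal D_V(h)}{\bar w}+\frac\lambda2\|h\|_K^2-\frac1{m\bar w}\sum_{i=1}^mV'(\varepsilon_i)h(x_i)+\lambda\langle f_\rho,h\rangle_K. \tag{22}$$

The third term is a linear functional of $h$. Its squared norm, relative to $\|\cdot\|_\lambda$, has mean $\sigma_V^2m^{-1}\int\ell_\lambda\,d\rho_X$. So its norm is at most $\sigma_V\sqrt{N'/m}$ with confidence $1-\delta/8$.

By (6) and the inequality $\lambda^2\mu_j^{2r-1}\le\lambda^{2r}(\mu_j+\lambda)$, the fourth term has absolute value at most $\lambda^r\|h\|_\lambda$. By (21), the expression (22) is then at least $(c-1/C_3)R^2$ on the sphere $\|h\|_\lambda=R$. This is positive for large $C_3$. Since (22) is convex and vanishes at $h=0$, its minimizer lies inside the sphere. This gives (7). □

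**Proof of Theorem 5.** Write $v=v_m$ and $\lambda=v^{1/(2r)}$. Then $\lambda^{-\gamma}=mvJ(v)$, and $v\to0$ as $m\to\infty$.

(i) Let $d=\lfloor(A\lambda)^{-\gamma}\rfloor$, and let $\phi_1,\dots,\phi_d$ be the first orthonormal eigenfunctions of $L_K$. Their eigenvalues are at least $\lambda$. For $0<\theta\le1$ and $\vartheta$ as in Lemma 7, the function

$$f_\rho=\theta\sqrt{v/d}\,\sum_{j=1}^d\vartheta_j\phi_j$$

satisfies (6). Here $|a(x)|^2$ has mean $\theta^2v$. By the concavity of $vJ(v)$ and (8),

$$E\operatorname{tr}(I-H^{-1})=E\sum_i\frac{\langle a(x_i),H^{-1}a(x_i)\rangle}{D_i^2}\le mE\frac{|a(x)|^2}{|a(x)|^2+D^2}\le\theta\,mvJ(v).$$

This is at most $d/2$ for a small constant $\theta$. Lemma 7 then shows that the Bayes risk in $L^2(\rho_X)$ is at least $c\theta^2v$.

All these targets lie in the ball of radius $\theta\sqrt v$ in $L^2(\rho_X)$. Projecting an estimator onto this ball does not increase its error, and bounds the squared error by $4\theta^2v$. The lower bound in expectation therefore gives (i).

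(ii) For this loss,

$$V''(\varepsilon)\asymp(p^{-2}+D^2)^{-1},\qquad V'(\varepsilon)^2\le C(p^{-2}+D^2)^{-1}.$$

Hence

$$\sigma_V^2\le\frac C{J(p^{-2})},\qquad\kappa_V\le\frac{Cp^2}{J(p^{-2})}. \tag{23}$$

Put $\theta=p\sqrt v$, which lies in $[2c,3c]$ for large $m$. By (8), $J(p^{-2})\ge\theta J(v)$. Take $N=M=A\lambda^{-\gamma}=AmvJ(v)$. Then

$$M\kappa_V\le CA\theta m,\qquad \sigma_V^2N/m\le CAv/\theta .$$

Moreover, $m/M\ge1/(\pi A\sqrt v)$, whereas $\log N=O(\log(1/v))$. For small $c$ and large $m$, Theorem 4 applies and gives (ii).

(iii) For $q\asymp p$, concavity of $k$ gives

$$E|\varepsilon|^q=\int_0^1(1-t)^qk(t)\,dt\asymp k(1/p)/p .$$

For $V(t)=|t|^p$, it follows that $\sigma_V^2\asymp1/(pk(1/p))$ and $\kappa_V\asymp p/k(1/p)$. When the order is $\alpha<2$, we have $pk(1/p)\asymp p^{2-\alpha}\asymp J(p^{-2})$. So (23) holds, and the proof of (ii) applies. Finally, $mv^{\alpha/2}\asymp v^{-\gamma/(2r)}$ gives $v_m\asymp m^{-2r/(\alpha r+\gamma)}$. □

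## References

[1] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, *Proc. Natl. Acad. Sci. USA*, vol. 116, 2019.

[2] J. Bertoin, *Lévy Processes*, Cambridge University Press, 1996.

[3] A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, *Found. Comput. Math.*, vol. 7, 2007, pp. 331–368.

[4] M. B. Cohen, R. Peng, $\ell_p$ row sampling by Lewis weights, *Proc. STOC*, 2015.

[5] S. Compton, T. Schramm, Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, arXiv:2608.18402.

[6] S. Compton, G. Valiant, Attainability of two-point testing rates for finite-sample location estimation, arXiv:2502.05730.

[7] K. Fan, Minimax theorems, *Proc. Natl. Acad. Sci. USA*, vol. 39, 1953, pp. 42–47.

[8] R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, vol. 1, 1995, pp. 59–79.

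[9] S. Gupta, J. C. H. Lee, E. Price, P. Valiant, Finite-sample maximum likelihood estimation of location, *Proc. NeurIPS*, 2022.

[10] P. Hall, I. Van Keilegom, Nonparametric "regression" when errors are positioned at end-points, *Bernoulli*, vol. 15, 2009.

[11] T. Hu, Y. Yao, Learning rates of regression with q-norm loss and threshold, arXiv:1701.01956.

[12] M. Jirak, A. Meister, M. Reiß, Adaptive function estimation in nonparametric regression with one-sided errors, *Ann. Statist.*, vol. 42, 2014.

[13] Y.-C. Kao, M. Xu, C.-H. Zhang, Choosing the p in $L_p$ loss: adaptive rates for symmetric mean estimation, *Proc. COLT*, 2024.

[14] G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[15] D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.*, vol. 63, 1978, pp. 207–212.

[16] U. Marteau-Ferey, D. Ostrovskii, F. Bach, A. Rudi, Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance, *Proc. COLT*, 2019.

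[17] M. Mollenhauer, N. Mücke, D. Meunier, A. Gretton, Regularized least squares learning with heavy-tailed noise is minimax optimal, arXiv:2505.14214.

[18] R. I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, *Probab. Theory Related Fields*, vol. 166, 2016.

[19] R. Pathak, M. J. Wainwright, L. Xiao, Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints, *Ann. Statist.*, vol. 52, 2024.

[20] B. H. Sheng, W. K. Yu, P. X. Ye, Y. J. Han, Learning rates of regularized regression with p-loss.

[21] I. Steinwart, D. Hush, C. Scovel, A new concentration result for regularized risk minimizers, arXiv:math/0612779.

[22] Q. Wang, C. Gao, Instance-optimal adaptive location estimation via multiscale mid-summaries, arXiv:2609.20749.

[23] Y. Yi, M. Neykov, Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise, *Bernoulli*, vol. 30, 2024.
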